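\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mom}[1]{\|#1\|_{(L)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Restricted Isometry of Column-Row-wise Coded Video Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column-row-wise coded exposure lets $K$ slow cameras record $T$ video frames
per shot with one control signal for each sensor row and column. Pournaghi and
Wu stated that its measurement matrix has the restricted isometry property of
order $S$ in the Fourier basis, with any prescribed constant, from
$O(S\log^2S\log^2N)$ measurements of a video of size $N$. We show that this is
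false in general and determine the constant that is actually attained. Consider
$n\times n$ sensors with $K<T\le n$. Once $S\ge2Tn$, every choice of control
signals has isometry constant at least $K^{-1}\sqrt{(T-K)/(T-1)}$. Our main
theorem shows that random signals attain the constant $1/K+o(1)$, which is sharp
for them, up to $S=K\sqrt T\,n^{3/2}/\mathrm{polylog}\,n$. The original argument,
once repaired, reaches only $S=KTn/\mathrm{polylog}\,n$. On each fixed support
the same constant holds up to $S=Kn^2/\mathrm{polylog}\,n$. As a consequence,
two coded cameras recover all videos of polynomially higher sparsity than one
coded camera can.
\end{abstract}

\begin{IEEEkeywords}
High frame rate video, coded exposure, restricted isometry property, chaos
processes, sparse recovery.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{slow} camera can collect information about fast motion by
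switching its exposure on and off during one frame time \cite{RAT}. Pournaghi
and Wu \cite{PW} proposed to acquire high frame rate video with several such
cameras and to reconstruct it by $\ell_1$ minimization. Switching all pixels
independently gives good measurements, but needs one control signal per pixel.
Their cheaper alternative, column-row-wise coded exposure, drives each pixel by
the exclusive OR of a row signal and a column signal. This paper studies how much
is lost by that saving.

For independently switched pixels, Eftekhari \emph{et al.} \cite{EYRW} proved the
restricted isometry property (RIP) in the Fourier basis with
$O(S\log^2S\log^2N)$ measurements. They used the chaos inequality of Krahmer
\emph{et al.} \cite{KMR}. The main theorem of \cite{PW}, its Theorem~3, asserts
the same bound for column-row-wise exposure.\footnote{All statements about
\cite{PW} refer to the 2013 arXiv version.} Its proof, however, needs the number
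of frames per shot to be at least comparable to a side of the sensor. In the
experiments of \cite{PW} there are tens of frames and hundreds of rows.

Later work does not, to our knowledge, address this matrix. Koep \emph{et al.}
\cite{KBM} and Chen \emph{et al.} \cite{CDD} extended \cite{EYRW} to group
sparsity and other distributions, but not to blocks coupled through rows and
columns. Burstein \emph{et al.} \cite{BIK} reduced the logarithmic factors for
randomly sampled Fourier rows. Bamberger \emph{et al.} \cite{BKW} used tensor
products of random signs to embed finite point sets. Bandeira \emph{et al.}
\cite{BLNH} bounded the norm of a single matrix chaos, which in our setting
corresponds to one fixed support.

We make three contributions. First, we show that row and column control puts a
floor of about $1/K$ under the isometry constant of a $K$-camera system, however
the signals are designed. This disproves Theorem~3 of \cite{PW} as stated.
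Second, we prove that random signals attain this floor. For a sensor of side
$n\ge T$, the repaired argument of \cite{PW} needs about $n/T$ times the
measurements of pixel-wise exposure. We reduce this factor to $\sqrt{n/T}$, up to
logarithms. Third, we remove the factor altogether for a fixed support. Whether
it can be removed for all supports simultaneously remains open.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:rip} states the
results. Sections~\ref{sec:rec} and~\ref{sec:sys} give their consequences for
recovery and system design, and Section~\ref{sec:con} concludes. The theorems
are proved in the appendices.

\section{Coded Exposures with Row and Column Control}
\label{sec:model}

A video $f$ consists of frames $f_t(u,v)$, where $t\in\Z_T$, $u\in\Z_{N_x}$ and
$v\in\Z_{N_y}$. It is observed by $K$ cameras, $1\le K<T$. Put
\[
P=N_xN_y,\quad N=TP,\quad M=KP,\quad L=\log N,\quad
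n_-=\min(N_x,N_y),\quad n_+=\max(N_x,N_y).
\]
As in the appendix of \cite{PW}, we use signs in place of binary exposures. (The
conversion uses an always-open reference camera, which is not counted in $K$.)
The exclusive OR then becomes a product. If camera $k$ has row signal
$r_{kt}\in\{\pm1\}^{N_x}$ and column signal $c_{kt}\in\{\pm1\}^{N_y}$ at time
$t$, the $M\times N$ measurement matrix is given by
\begin{equation}
(Af)_k(u,v)=\frac1{\sqrt K}\sum_t r_{kt}(u)\,c_{kt}(v)\,f_t(u,v).
\end{equation}
The signals are called \emph{random} if all these signs are independent and
uniform.

Let $\chi_\tau$, $\chi_\omega$ and $\chi_\eta$ denote the characters of $\Z_T$,
$\Z_{N_x}$ and $\Z_{N_y}$. The three-dimensional Fourier basis $\Psi$ has columns
$N^{-1/2}\chi_\tau(t)\chi_\omega(u)\chi_\eta(v)$, indexed by
$i=(\tau,\omega,\eta)$. Write $\Phi=A\Psi$ and $\Delta=\Phi^*\Phi-I$.

\begin{definition}
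For a set $\Lambda$ of indices, $\delta_\Lambda$ is the maximum of
$|\|\Phi x\|_2^2-1|$ over unit vectors $x$ supported in $\Lambda$. The restricted
isometry constant of order $S$ is $\delta_S=\max_{|\Lambda|\le S}\delta_\Lambda$.
\end{definition}

Throughout, $C$ is an absolute constant that may change from line to line,
$\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
Products such as $r_{kt}\chi_\omega$ are pointwise, and inner products are linear
in the first argument.

\section{Isometry Constant of Column-row-wise Coded Exposure}
\label{sec:rip}

The proof in \cite{PW} works on the event $R_*\le2$ and omits its complement.
Here $R_*$ is the largest norm among $K$ sign matrices of size $T\times N_x$, each
scaled by $T^{-1/2}$. Every row of such a matrix has norm $\sqrt{N_x/T}$, so the
event is empty when $N_x>4T$. Keeping the true size of $R_*$ gives the following
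baseline, whose method is that of \cite{PW,EYRW}.

\begin{theorem}\label{th:base}
Let the signals be random and $0<\delta<1$. If
\[
M\ge C\delta^{-2}S\Bigl(1+\frac{n_-+L}{T}\Bigr)\log^2(2S)\log^2N,
\]
then $\delta_S\le\delta$ with probability at least $1-1/N$.
\end{theorem}

For small $\delta$, a loss of this kind cannot be avoided.

\begin{theorem}\label{th:floor}
Let $S\ge T(N_x+N_y)$. For every choice of control signals,
\begin{equation}\label{eq:floor}
\delta_S\ge\frac1K\sqrt{\frac{T-K}{T-1}}.
\end{equation}
For random signals and every $\varepsilon>0$, we have
$\delta_S\ge1/K-\varepsilon$ with probability at least $1-1/(\varepsilon^2M)$.
\end{theorem}

Fix $K<T$, take $N_x=N_y=n$ and $S=2Tn$, and let $n\to\infty$. Then
$M/(S\log^2S\log^2N)\to\infty$, while $\delta_S$ stays above a positive constant
for every outcome. So Theorem~3 of \cite{PW} fails for each fixed number of
cameras.

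Our main result says that the isometry constant, having reached $1/K$, stays
there over a long range of $S$.

\begin{theorem}\label{th:main}
Let the signals be random and $0<\varepsilon<1$. If
\begin{equation}\label{eq:main}
M\ge C\varepsilon^{-4}\,S\,\Gamma\log^{16}N,
\qquad\text{where}\quad\Gamma=1+\frac{n_+}{\sqrt{Tn_-}},
\end{equation}
then $\delta_S\le1/K+\varepsilon$ with probability at least $1-1/N$.
\end{theorem}

For sensors of bounded aspect ratio, $\Gamma$ has the order of
$\sqrt{1+n_-/T}$. This is the square root of the loss in Theorem~\ref{th:base}.
We have not optimized the exponent $16$, and Theorem~\ref{th:base} remains better
when $n_-/T$ is small. Substitution in the three theorems gives the following
picture.

\begin{corollary}\label{cor:plateau}
Fix $K$, let $N_x=N_y=n\to\infty$ with $K<T\le n$, and let the signals be random.
Then, in probability,
\[
\delta_S\to0\quad\text{if } S=o\Bigl(\frac{Tn}{\log^4n}\Bigr),\qquad\qquad
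\delta_S\to\frac1K\quad\text{if } 2Tn\le S=o\Bigl(\frac{\sqrt T\,n^{3/2}}{\log^{16}n}\Bigr).
\]
\end{corollary}

In particular, for a fixed target $\delta<1/K$, the largest attainable order is
$Tn$ up to logarithms. For targets above $1/K$ we do not know whether $\Gamma$ is
needed. It is not needed for any support chosen in advance.

\begin{theorem}\label{th:fixed}
Let the signals be random, let $0<\varepsilon<1$, and fix a set $\Lambda$ of $S$
indices. If $M\ge C\varepsilon^{-4}S\log^{16}N$, then
$\delta_\Lambda\le1/K+\varepsilon$ with probability at least $1-1/N$.
\end{theorem}

The difficulty in Theorem~\ref{th:main} is that $S$ may be much larger than the
number $KT(N_x+N_y)$ of random bits. No nonzero failure probability is then small
enough for a union bound over supports. We first separate the Fourier
coefficients that lie on crowded planes, which account for the term $1/K$. For
the remaining coefficients we approximate the bilinear form that two signals
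generate, without approximating the signals themselves in $\ell_2$.

To do so we apply Maurey's empirical method, as used by Rudelson and Vershynin
\cite{RV}, to both signals at once. Then $m$ samples of each signal cost
$O(m\log N)$ bits but supply $m^2$ terms of the form. The same count underlies
the birthday repetition of Aaronson \emph{et al.} \cite{AIM}. The decoupling and
self-bounding steps follow the pattern of \cite{KMR}, and
Theorem~\ref{th:fixed} is in the spirit of \cite{BLNH}.

\section{Sparsity-based Video Recovery}
\label{sec:rec}

Suppose that we observe $y=A\Psi x+e$ with $\|e\|_2\le\sigma$. Let $x^\sharp$
minimize $\|z\|_1$ subject to $\|\Phi z-y\|_2\le\sigma$, and let $x_{[S]}$ keep
the $S$ largest coefficients of $x$.

\begin{corollary}\label{cor:rec}
Let $K\ge2$, let the signals be random, and suppose that
$M\ge CS\Gamma\log^{16}N$. With probability at least $1-1/N$, simultaneously for
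all $x$ and $e$,
\begin{equation}\label{eq:rec}
\|\Psi x^\sharp-\Psi x\|_2\le C\frac{\|x-x_{[S]}\|_1}{\sqrt S}+C\sigma.
\end{equation}
\end{corollary}

Indeed, Theorem~\ref{th:main} with $\varepsilon=0.1$ gives $\delta_{2S}\le0.6$. By
\cite[Theorem~6.12]{FR}, any bound on $\delta_{2S}$ below
$4/\sqrt{41}\approx0.62$ implies (\ref{eq:rec}), with constants depending only on
that bound.

\section{System Implications}
\label{sec:sys}

Consider $n\times n$ sensors with $T\le n$. With one coded camera, the video
constructed in Appendix~\ref{app:floor} lies in the null space of $A$. Hence two
different $Tn$-sparse signals have the same measurements, whatever the control
signals are. With two coded cameras, Corollary~\ref{cor:rec} recovers every
signal of sparsity up to order $\sqrt T\,n^{3/2}/\log^{16}n$. For fixed $T$, the
second camera therefore raises the recoverable sparsity by a factor of at least
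$n^{1/2-o(1)}$.

The results also limit what code design can achieve. In the second range of
Corollary~\ref{cor:plateau}, random signals are asymptotically within a factor
$\sqrt{(T-1)/(T-K)}$ of the best possible isometry constant. This factor is
close to one when $T\gg K$.

\section{Conclusions}
\label{sec:con}

Unlike pixel-wise exposure, column-row-wise exposure has an isometry floor of
about $1/K$. Random signals attain it far beyond the reach of the earlier
argument, and for $K\ge2$ it is low enough for stable recovery. The main open
question is whether Theorem~\ref{th:main} holds without the factor $\Gamma$.

\appendices

\section{Proof of the Lower Bound}
\label{app:floor}

We prove Theorem~\ref{th:floor}. For times $t,s$ define the $N_x\times N_y$ matrix
\[
G_{ts}=\frac1K\sum_k(r_{kt}r_{ks})(c_{kt}c_{ks})^\top,
\]
which has rank at most $K$. Let $t\ne s$, and let $a\in\mathbb R^{N_x}$ and
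$b\in\mathbb R^{N_y}$ be unit vectors. Consider the video whose only nonzero
frames are
\[
f_t(u,v)=a(u)/\sqrt{2N_y},\qquad f_s(u,v)=\pm b(v)/\sqrt{2N_x}.
\]
It has norm one. Its Fourier coefficients vanish unless $\eta=0$ or $\omega=0$,
so at most $T(N_x+N_y)$ of them are nonzero. Expanding the square gives
\begin{equation}\label{eq:two}
\|Af\|_2^2=1\pm a^\top G_{ts}b/\sqrt P.
\end{equation}
Hence $\delta_S\ge\|G_{ts}\|/\sqrt P$. When $K=1$ we have $\|G_{ts}\|=\sqrt P$,
and (\ref{eq:two}) produces a null vector.

We now use Welch's trace argument \cite{W}. At each pixel, the $T\times T$ matrix
$(G_{ts}(u,v))_{t,s}$ is positive semidefinite, has unit diagonal, and has rank at
most $K$. Its squared Frobenius norm is therefore at least $T^2/K$. Removing the
diagonal and summing over pixels, we find $t\ne s$ with
\[
\|G_{ts}\|_F^2\ge P\,\frac{T-K}{K(T-1)}.
\]
Since $\|G_{ts}\|^2\ge\|G_{ts}\|_F^2/K$, this proves (\ref{eq:floor}).

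For random signals, fix $t\neq s$ and take $a=r_{1t}r_{1s}/\sqrt{N_x}$ and
$b=c_{1t}c_{1s}/\sqrt{N_y}$. Camera $1$ contributes exactly $1/K$ to
$a^\top G_{ts}b/\sqrt P$. Given $a$ and $b$, the other cameras contribute
independent centered terms, each of variance $1/(K^2P)$. Chebyshev's inequality
completes the proof.

\emph{Remark.} The text of \cite{PW} uses the three-dimensional transform, but
its appendix computes with the length-$N$ transform of the stacked video. The
disproof covers that reading too. With stacking index $t+Tu+TN_xv$, the part of
$f$ in frame $t$ is periodic and has at most $TN_x$ nonzero coefficients. Frame
$s$ is a step function of $u+N_xv\in\Z_P$. Its coefficient at frequency $\xi$,
$0<|\xi|\le P/2$, has modulus at most $|\hat b(\xi\bmod N_y)|N_y/|\xi|$. For
$B\ge1$, deleting the frequencies $|\xi|>BN_y$ thus changes it by at most
$C/\sqrt B$ in norm. As $|G_{ts}(u,v)|\le1$, the lower bounds persist, up to an
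error $C/\sqrt B$, for $S\ge3BT(N_x+N_y)$.

\section{Probabilistic Tools and Proof of the Baseline Bound}
\label{app:tools}

The hypotheses of Theorems~\ref{th:base}, \ref{th:main} and~\ref{th:fixed} force
$N$ to exceed any given absolute constant, so we assume that $N$ is large. All
matrices below have at most $N^3$ rows and columns. A Rademacher vector has
independent uniform signs as entries. We use the following form of
\cite[Theorem~3.1]{KMR}, in which $\gamma_2$ is Talagrand's functional for the
spectral norm.

\begin{theorem}\label{th:kmr}
Let $\mathcal A$ be a set of complex matrices with radii
$d_F=\sup_{V\in\mathcal A}\|V\|_F$ and $d_2=\sup_{V\in\mathcal A}\|V\|$. Let $\xi$
be a Rademacher vector, $q\ge1$, and $g=\gamma_2(\mathcal A)+\sqrt q\,d_2$. With
probability at least $1-2e^{-q}$,
\[
\sup_{V\in\mathcal A}\bigl|\|V\xi\|_2^2-\|V\|_F^2\bigr|\le C(d_Fg+g^2),
\qquad\text{and so}\qquad\sup_{V\in\mathcal A}\|V\xi\|_2\le C(d_F+g).
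\]
\end{theorem}

Dudley's bound \cite[(2.1)]{KMR} states that
$\gamma_2(\mathcal A)\le C\int_0^\infty\sqrt{\log\mathcal N(\lambda)}\,d\lambda$,
where $\mathcal N(\lambda)$ is the covering number at radius $\lambda$. Suppose
that $\mathcal A$ has diameter at most $d$ and at most $\exp(h2^J)$ elements.
Suppose also that, for $1\le l<J$, it is a union of at most $\exp(h2^l)$ sets of
diameter at most $d2^{-l/2}$. Then Dudley's bound gives
\begin{equation}\label{eq:dudley}
\gamma_2(\mathcal A)\le C(J+1)\,d\sqrt h.
\end{equation}

For a random matrix or scalar, write $\mom X=(\E\|X\|^L)^{1/L}$. Let the $X_l$ be
independent and centered, with $\|X_l\|\le b$, and put
$\sigma^2=\max(\|\sum\E X_lX_l^*\|,\|\sum\E X_l^*X_l\|)$. Integrating the tail
bounds of \cite[Theorems~1.5 and~1.6]{Tr} gives
\begin{equation}\label{eq:bern}
\mom{\textstyle\sum_lX_l}\le C(\sqrt L\,\sigma+Lb).
\end{equation}
The term $Lb$ can be omitted when each $X_l$ is a fixed matrix times a random
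sign. That case, together with symmetrization and Minkowski's inequality, shows
that the average $\bar X_n$ of $n$ independent copies of $X$ satisfies
\begin{equation}\label{eq:avg}
\mom{\bar X_n-\E X}\le C\sqrt{L/n}\,\mom X.
\end{equation}

The next lemma is the standard way of applying Theorem~\ref{th:kmr}; compare
\cite{KMR,EYRW}.

\begin{lemma}\label{lem:std}
Let $V_1,\dots,V_D$, $D\le N^2$, be orthonormal in the Frobenius inner product,
with $\|V_i\|\le\sigma$. Let $\ell,q\ge1$ and
$g=\sigma\sqrt\ell\,(L\log(2\ell)+\sqrt q)$. With probability at least
$1-2e^{-q}$, every family of at most $\ell$ of the vectors $V_i\xi$ has Gram
matrix within $C(g+g^2)$ of the identity.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal A$ consist of the sums $\sum x_iV_i$ with $x$ an $\ell$-sparse unit
vector. Then $d_F=1$ and $d_2\le\sigma\sqrt\ell$. The set $\mathcal A$ lies in the
convex hull of the $4D$ matrices $\pm\sqrt{2\ell}\,V_i$ and
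$\pm\sqrt{-2\ell}\,V_i$. Averaging random vertices and using (\ref{eq:avg}) gives
$\log\mathcal N(\lambda)\le C\sigma^2\ell L^2/\lambda^2$. A volume estimate on each
support gives
$\log\mathcal N(\lambda)\le C\ell\,(L+\log(1+\sigma\sqrt\ell/\lambda))$. Using the
first bound for $\lambda\ge\sigma$ and the second for $\lambda<\sigma$, we get
$\gamma_2(\mathcal A)\le C\sigma\sqrt\ell\,L\log(2\ell)$. Now apply
Theorem~\ref{th:kmr}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:base}]
By symmetry assume $N_y=n_-$. Stack all row signals into a vector $r$ and all
column signals into a vector $c$. Given $c$, write $\Phi e_i=V_ir$, where $e_i$ is
a coordinate vector. The $V_i$ are orthonormal because
$\E_r\|\Phi x\|_2^2=\|x\|_2^2$. Each $V_i$ is block diagonal, with blocks indexed
by $(k,u)$. Up to diagonal unitary factors, block $(k,u)$ is $(MT)^{-1/2}$ times
the $N_y\times T$ sign matrix $(c_{kt}(v))_{v,t}$. With probability at least
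$1-N^{-2}$, all $K$ of these sign matrices have norm at most $C\sqrt{T+N_y+L}$
\cite[Theorem~4.4.5]{V}. Apply Lemma~\ref{lem:std} with $\ell=S$, $q=2L$ and
$\sigma^2=C(T+N_y+L)/(MT)$.
\end{IEEEproof}

\section{Proof of the RIP with Constant $1/K+\varepsilon$}
\label{app:main}

\subsection{Parameters and a typical event}

Put $\alpha=\varepsilon/C_0$ and $\rho=\alpha^2L^{-8}$. Here $C_0$ is a large
absolute constant, on which the constants $C$ in this appendix do not depend.
With a suitable constant, (\ref{eq:main}) reads
\begin{equation}\label{eq:hyp}
S\Gamma\le\rho^2M.
\end{equation}
Up to and including Lemma~\ref{lem:cross} we use only the weaker bound
$S\le\rho^2M$. It implies $\alpha\ge1/N$.

If $T>\rho n_-$, Theorem~\ref{th:base} already gives $\delta_S\le\varepsilon$,
because $\rho^2(1+\rho^{-1}+L)L^4\le3\alpha^2$. We therefore assume
$T\le\rho n_-$ and set
\[
j_x=\lfloor\rho N_x/T\rfloor\ge1,\qquad j_y=\lfloor\rho N_y/T\rfloor\ge1.
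\]
Since $j_y\ge\rho N_y/(2T)$,
\begin{equation}\label{eq:Sj}
S/j_y\le2\rho KTN_x.
\end{equation}
Exchanging rows and columns in a statement gives its \emph{mirror image}. Our
assumptions are invariant under this exchange.

The column of $\Phi$ with index $i=(\tau,\omega,\eta)$ is
\begin{equation}\label{eq:col}
(\Phi e_i)_k(u,v)=M^{-1/2}\chi_\omega(u)\chi_\eta(v)\mu_{k\tau}(u,v),\qquad
\mu_{k\tau}(u,v)=T^{-1/2}\sum_tr_{kt}(u)c_{kt}(v)\chi_\tau(t).
\end{equation}
Let $\G$ be the event that the following conditions and their mirror images hold.
\begin{itemize}
\item[(G1)] $|\mu_{k\tau}(u,v)|\le CL$ for all $k,\tau,u,v$.
\item[(G2)] For each $k$, any $Tj_y$ of the vectors $N_y^{-1/2}c_{kt}\chi_\eta$,
indexed by $(t,\eta)$, have Gram matrix within $\alpha$ of the identity.
\item[(G3)] For each $(k,u)$, the same holds for the vectors
$N_y^{-1/2}\chi_\eta\mu_{k\tau}(u,\cdot)$, indexed by $(\tau,\eta)$.
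\item[(G4)] For each $s$, every family of at most $KTj_y$ of the vectors
$N_y^{-1/2}c_{kt}c_{ks}\chi_\eta$, indexed by $(k,t,\eta)$ with $t\ne s$, has Gram
matrix of norm at most $1+K\alpha$.
\end{itemize}
Hoeffding's inequality handles (G1). For the other conditions use
Lemma~\ref{lem:std} with $\sigma=N_y^{-1/2}$ and $q=L^3$. In (G3) we condition on
$r$. In (G4) the Rademacher vector consists of the products
$c_{kt}(v)c_{ks}(v)$, $t\ne s$. We have $g\le C\alpha L^{-2}$ in (G2) and (G3), and
$g\le C\sqrt K\alpha L^{-2}$ in (G4). A union bound gives
$\Pr(\G^c)\le e^{-3L^2}$.

\subsection{Crowded planes}

An \emph{$\omega$-plane} is the set of indices with a given value of $\omega$, and
an \emph{$\eta$-plane} is defined likewise. We write $(\tau,\cdot,\eta)$ and
$(\tau,\omega,\cdot)$ for the lines along which only the dotted coordinate varies.

\begin{lemma}\label{lem:heavy}
On $\G$, let $x$ be supported on at most $j_x$ $\omega$-planes and $y$ on at most
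$j_y$ $\eta$-planes. Then
\[
|\ip{\Delta x}x|\le\alpha\|x\|_2^2,\qquad|\ip{\Delta y}y|\le\alpha\|y\|_2^2,\qquad
|\ip{\Delta x}y|\le(1/K+\alpha)\|x\|_2\|y\|_2.
\]
\end{lemma}

\begin{IEEEproof}
Summing over the occupied planes, write
\begin{equation}\label{eq:planes}
(\Psi x)_t(u,v)=N_x^{-1/2}\sum_\omega\chi_\omega(u)b_{t\omega}(v),\qquad
(\Psi y)_s(u,v)=N_y^{-1/2}\sum_\eta a_{s\eta}(u)\chi_\eta(v).
\end{equation}
Then $\sum\|b_{t\omega}\|_2^2=\|x\|_2^2$ and $\sum\|a_{s\eta}\|_2^2=\|y\|_2^2$. For
fixed $(k,u)$, the vector $\sqrt K(\Phi y)_k(u,\cdot)$ is a combination of at most
$Tj_y$ vectors from (G2), with coefficients $r_{ks}(u)a_{s\eta}(u)$. Summing over
$(k,u)$ proves the second inequality. The first is its mirror image. For the
third, expand
\[
\ip{\Delta x}y=\frac1K\sum_k\sum_{t\ne s}\sum_{\omega,\eta}
\ip{N_x^{-1/2}r_{kt}r_{ks}\chi_\omega}{a_{s\eta}}\,
\ip{b_{t\omega}}{N_y^{-1/2}c_{kt}c_{ks}\chi_\eta}.
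\]
By (G4) and its mirror image, the squared moduli of the two factors sum to at
most $(1+K\alpha)\|y\|_2^2$ and $(1+K\alpha)\|x\|_2^2$, respectively. Apply the
Cauchy--Schwarz inequality.
\end{IEEEproof}

Let $\mathcal B$ be the set of $S$-sparse vectors of norm at most one. For
$x\in\mathcal B$, give each point $i$ of its support the mass
\[
p_x(i)=\tfrac12(|x_i|^2+1/S).
\]
The total mass is at most one, and restricting $x$ to a subset of its support
restricts $p_x$. Call $x$ \emph{spread} if every $\omega$-plane has mass at most
$1/j_x$ and every $\eta$-plane has mass at most $1/j_y$.

Call a pair $(E,F)$ of index sets of size at most $S$ \emph{regular} if every
$\eta$-plane contains at most $4\rho KTN_x$ points of each set, and one of the
following holds:
\begin{itemize}
\item[(a)] every line $(\tau,\cdot,\eta)$ contains at most $\rho KN_x$ points of $F$;
\item[(b)] $E$ lies in at most $j_x$ $\omega$-planes.
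\end{itemize}
Call $(x,y)\in\mathcal B^2$ \emph{admissible} if the two supports form a regular
pair and $y$ is spread. Let $Z$ be the supremum of $|\ip{\Delta x}y|$ over
admissible pairs, and let $Z_{\rm m}$ be its mirror image.

We split any $w\in\mathcal B$ into parts with disjoint supports. Let $w_1$ be its
restriction to the $\omega$-planes of mass above $1/j_x$. Let $w_2$ be the
restriction of $w-w_1$ to the $\eta$-planes of mass above $1/j_y$. These parts
occupy at most $j_x$ and $j_y$ planes, and $w_0=w-w_1-w_2$ is spread. Let $w_3$ be
the restriction of $w_0$ to the lines $(\tau,\omega,\cdot)$ that contain more than
$\rho KN_y$ of its support points, and let $w_4=w_0-w_3$.

There are at most $S/(\rho KN_y)\le\rho N_x$ such lines. So the support of $w_3$
satisfies (a), while that of $w_4$ satisfies the mirror image of (a). An
$\eta$-plane contains at most $Tj_x\le\rho N_x$ support points of $w_1$. By
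(\ref{eq:Sj}), it contains at most $2S/j_y\le4\rho KTN_x$ support points of $w_0$.
Hence $(w_1,w_0)$ and $(w_0,w_3)$ are admissible, and $(w_2,w_0)$ and $(w_0,w_4)$
are admissible in the mirror sense. Now
\begin{equation}\label{eq:expand}
\ip{\Delta w}w=\ip{\Delta(w_1+w_2)}{w_1+w_2}
+2\,\mathrm{Re}\ip{\Delta(w_1+w_2)}{w_0}+\ip{\Delta w_0}{w_3+w_4}.
\end{equation}
Lemma~\ref{lem:heavy} and $2\|w_1\|_2\|w_2\|_2\le1$ show that, on $\G$,
\begin{equation}\label{eq:split}
\delta_S\le1/K+2\alpha+3Z+3Z_{\rm m}.
\end{equation}

\subsection{Decoupling}

Let $\Phi'$ be an independent copy of $\Phi$, with associated quantities
$r',c',\mu',\delta_S'$. Let $Z'$ be the supremum of $|\ip{\Phi x}{\Phi'y}|$ over
admissible pairs. Then
\begin{equation}\label{eq:dec}
\mom Z\le4\mom{Z'}.
\end{equation}
To see this, write $\Phi=\sum_t\Phi_t$, where $\Phi_t$ is the contribution of
frame $t$. These matrices are independent and centered, and
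$\sum_t\Phi_t^*\Phi_t=I$. For a uniformly random set $\mathcal T$ of times,
$\Delta=4\E_{\mathcal T}\sum_{t\in\mathcal T,\,s\notin\mathcal T}\Phi_s^*\Phi_t$.
For fixed $\mathcal T$, replacing each $\Phi_s$ by $\Phi_s'$ preserves the law of
the inner sum and makes it a conditional expectation of $\Phi'^*\Phi$. Jensen's
inequality gives (\ref{eq:dec}).

Through Lemma~\ref{lem:chain}, we fix $(r',c')\in\G$ and put
$\kappa=(1+\delta_S')^{1/2}$. Let $H(x,y)$ be the block diagonal matrix whose
$N_x\times N_y$ block with index $(k,t)$ has entries
\[
K^{-1/2}(\Psi x)_t(u,v)\,\overline{(\Phi'y)_k(u,v)}.
\]
The map $H$ is sesquilinear, does not depend on $(r,c)$, and satisfies
\begin{equation}\label{eq:H}
\ip{\Phi x}{\Phi'y}=r^\top H(x,y)\,c.
\end{equation}

\subsection{Estimates for sampling one signal and both signals}

\begin{lemma}\label{lem:cross}
Let $c$ satisfy (G2), let $(E,F)$ be regular, and let $x$ and $y$ be supported in
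$E$ and $F$. Then
\[
\sum_{i\in E}\|H(e_i,y)c\|_2^2\le12\rho\|\Phi'y\|_2^2,\qquad
\sum_{i\in F}\|H(x,e_i)c\|_2^2\le24\rho\|x\|_2^2.
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $0\le d_j\le d$ and $\sum d_j\le S$, and that any $\ell$ of the
numbers $q_j\ge0$ sum to at most $Q$. Then
\begin{equation}\label{eq:sort}
\textstyle\sum_jd_jq_j\le(d+S/\ell)\,Q.
\end{equation}
Indeed, sort the $d_j$ in decreasing order and cut them into blocks of length
$\ell$. The maximum of each block after the first is at most the mean of the
preceding block.

Let $d_\eta$ count the points of $E$, or those of $F$, in an $\eta$-plane. By
(G2), (\ref{eq:Sj}) and (\ref{eq:sort}) with $\ell=j_y$, for every $k$ and every
$b\in\mathbb C^{N_y}$,
\begin{equation}\label{eq:frame}
\sum_\eta d_\eta\sum_t|\ip b{c_{kt}\chi_\eta}|^2
\le6\rho KTN_x\cdot2N_y\|b\|_2^2=12\rho MT\|b\|_2^2.
\end{equation}
The same holds for $c'$. For $i=(\tau,\omega,\eta)$ we have
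\[
\|H(e_i,y)c\|_2^2=\frac1{MT}\sum_{k,t,u}|\ip{(\Phi'y)_k(u,\cdot)}{c_{kt}\chi_\eta}|^2,
\]
so (\ref{eq:frame}) proves the first claim. With $f=\Psi x$, formula
(\ref{eq:col}) gives
\[
\|H(x,e_i)c\|_2^2=\frac1{KM}\sum_{k,t,u}
|\ip{c_{kt}f_t(u,\cdot)}{\chi_\eta\mu'_{k\tau}(u,\cdot)}|^2.
\]
In case (a), apply (G3) and (\ref{eq:sort}) with $\ell=Tj_y$ to the numbers of
points of $F$ on the lines $(\tau,\cdot,\eta)$. The sum over $i\in F$ is at most
\[
(KM)^{-1}\cdot3\rho KN_x\cdot2N_y\cdot K\|x\|_2^2=6\rho\|x\|_2^2.
\]
In case (b), expand $f$ as in (\ref{eq:planes}). The inner product above becomes
\[
T^{-1/2}\sum_{s,\omega}N_x^{-1/2}r'_{ks}(u)\chi_\omega(u)\,
\overline{\chi_\tau(s)}\,\ip{c_{kt}b_{t\omega}}{c'_{ks}\chi_\eta}.
\]
By the mirror image of (G2), its squared modulus summed over $u$ is at most
$(2/T)\sum_{s,\omega}|\ip{c_{kt}b_{t\omega}}{c'_{ks}\chi_\eta}|^2$. Sum over
$i\in F$ using (\ref{eq:frame}) for $c'$, and then over $k$ and $t$. The result is
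at most
$(KM)^{-1}(2/T)\cdot12\rho MT\cdot K\|x\|_2^2=24\rho\|x\|_2^2$.
\end{IEEEproof}

An \emph{atom} of $x\in\mathcal B$ is a random vector that equals
$x_ie_i/p_x(i)$ with probability $p_x(i)$, and zero with the remaining
probability. Its mean is $x$, and
\begin{equation}\label{eq:atom}
|x_i|/p_x(i)\le\sqrt S,\qquad|x_i|^2/p_x(i)\le2.
\end{equation}
A \emph{batch} of $x$ is the average of $m$ independent atoms, where
\[
m=\bigl\lfloor\sqrt{\rho n_-/T}\bigr\rfloor\ge1.
\]
Note that $m^2\le\min(j_x,j_y)$ and $\frac12\sqrt{\rho n_-/T}\le m\le\Gamma$.

\begin{lemma}\label{lem:batch}
Let $x,y\in\mathcal B$ with $y$ spread, and let $\hat x,\hat y$ be independent
batches of them. Then $\mom{H(\hat x,\hat y)}\le C\alpha L^{-4}/m$.
\end{lemma}

\begin{IEEEproof}
Put $X(\omega,\eta)=\sum_\tau|\hat x_{(\tau,\omega,\eta)}|$. This matrix is the
average of $m$ independent copies of a matrix $Y$ with at most one nonzero entry.
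We have $\|\E Y\|_F\le\sqrt T$. By (\ref{eq:atom}), $\|Y\|\le\sqrt S$, and the
diagonal matrices $\E YY^\top$ and $\E Y^\top Y$ have entries at most $2Tn_+$.
Since $m\le n_+$, inequality (\ref{eq:bern}) gives
\begin{equation}\label{eq:X}
\mom X\le CL\bigl(\sqrt{Tn_+/m}+\sqrt S/m\bigr).
\end{equation}

Let $(\tau_l,\omega_l,\eta_l)$ be the indices of the nonzero atoms of $\hat y$,
listed with repetition. Define the translates
$X_l(\omega,\eta)=X(\omega+\omega_l,\eta+\eta_l)$. By (\ref{eq:col}), block $(k,t)$
of $H(\hat x,\hat y)$ has the form
\[
\frac1{MT}\sum_{s,\omega,\eta}W_s(\omega,\eta)\,
(r'_{ks}\chi_\omega)(c'_{ks}\chi_\eta)^\top,
\qquad\text{with}\quad|W_s|\le\frac{\sqrt S}m\sum_lX_l\ \text{ entrywise}.
\]
The matrix $\sum_lX_l$ has at most $m^2$ nonzero rows and at most $m^2$ nonzero
columns. So (G2) and its mirror image bound the norm of the block by
$2\sqrt P(MT)^{-1}\max_s\|W_s\|$.

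Let $\lambda$ be the largest number of translates $X_l$ that are nonzero in a
common row or in a common column. For unit vectors $a$ and $b$, let $a_l$ and
$b_l$ be their restrictions to the nonzero rows and columns of $X_l$. Then
\[
\Bigl|\sum_la^*X_lb\Bigr|\le\|X\|\sum_l\|a_l\|_2\|b_l\|_2\le\lambda\|X\|.
\]
Therefore
\[
m\|H(\hat x,\hat y)\|\le\frac{2\sqrt{PS}}{MT}\,\lambda\|X\|.
\]
Condition on $X$, which has at most $m$ nonzero rows. Since $y$ is spread, each of
its $m$ atoms independently produces a translate meeting a given row with
probability at most $m/j_x\le1/m$. Columns behave in the same way. Thus
$\Pr(\lambda\ge n\mid X)\le(N_x+N_y)/n!$ for integers $n\ge1$, and
$\E(\lambda^L\mid X)\le(CL)^L$. Together with (\ref{eq:X}), this yields
\[
m\mom{H(\hat x,\hat y)}\le CL^2(\sqrt\zeta+\zeta),\qquad
\zeta=\frac{Sn_+}{MTm}\le\frac{2S\Gamma}{M\sqrt\rho}\le2\rho^{3/2}.
\]
The last step uses (\ref{eq:hyp}). Finally, $\rho^{3/4}\le\alpha L^{-6}$.
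\end{IEEEproof}

\subsection{Chaining}

\begin{lemma}\label{lem:chain}
With probability at least $1-2e^{-3L^2}$ over $(r,c)$, we have
$Z'\le C\kappa\alpha$.
\end{lemma}

\begin{IEEEproof}
Round the real and imaginary parts of all coefficients toward zero, to multiples
of $N^{-4}$. This preserves admissibility. Since $\|\Phi\|^2,\|\Phi'\|^2\le T$, it
changes (\ref{eq:H}) by at most $1/N\le\alpha$. We consider only rounded pairs
from now on. An atom is determined by $(i,x_i)$, so atoms take at most $N^C$
values in all.

\emph{Step 1: approximating sequences.}
Put $J=\lceil\log_2S\rceil+1\le2L$ and
\[
m_a=2^am,\qquad\epsilon_a=\kappa\alpha L^{-3/2}m_a^{-1/2}\qquad(0\le a\le J).
\]
For an admissible pair, let $x_0=y_0=0$ and $(x_J,y_J)=(x,y)$. For $1\le a<J$, let
$x_a$ and $y_a$ be averages of $2^a$ batches of $x$ and $y$, all batches being
independent. Over all pairs and all outcomes, $(x_a,y_a)$ takes at most
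$\exp(Cm_aL)$ values. This includes $a=J$, because $m_J\ge S$. Write
$\tilde x_a=x-x_a$ and $\tilde y_a=y-y_a$.

Define the norm $|w|_*=\max(\sqrt{T/K}\,\|\Psi w\|_\infty,\|\Phi'w\|_\infty)$. By
(G1), $|e_i|_*\le CL/\sqrt M$. For $x,y\in\mathcal B$ and any $w$, the definition
of $H$ gives
\begin{equation}\label{eq:frob}
\|H(w,y)\|_F\le\kappa|w|_*,\qquad\|H(x,w)\|_F\le|w|_*.
\end{equation}
We claim that, with probability at least $3/4$ over the sampling,
\begin{equation}\label{eq:record}
\max(|\tilde x_a|_*,|\tilde y_a|_*)\le\frac{\epsilon_a}\kappa,\qquad
\|H(\tilde x_a,\tilde y_b)\|\le\frac\nu{\sqrt{m_am_b}}\qquad(0\le a,b\le J),
\end{equation}
where $\nu=C\alpha L^{-3}$. The bounds are trivial at level $J$.

For the first bound at $a=0$, note that
$|x|_*\le CL\sqrt{S/M}\le CL\rho/\sqrt m$, by (\ref{eq:hyp}) and $m\le\Gamma$. For
$1\le a<J$, apply (\ref{eq:avg}) to diagonal matrices and use (\ref{eq:atom}). This
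gives $\mom{|\tilde x_a|_*}\le CL^{3/2}\rho/\sqrt{m_a}$. Both estimates are at
most $CL^{-5}\epsilon_a/\kappa$, and they also hold for $y$.

For the second bound, apply (\ref{eq:avg}) to the batches of $x$, conditionally on
those of $y$, and then to the batches of $y$. When a level is $0$, use Jensen's
inequality in place of (\ref{eq:avg}). With Lemma~\ref{lem:batch} we get
\[
\mom{H(\tilde x_a,\tilde y_b)}\le CL\,2^{-(a+b)/2}\mom{H(\hat x,\hat y)}
\le C\alpha L^{-3}/\sqrt{m_am_b}.
\]
By Markov's inequality, each of the $O(L^2)$ conditions in (\ref{eq:record}) fails
with probability at most $1/N$. This proves the claim.

Call an admissible pair, together with an outcome $(x_a,y_a)_a$ that satisfies
(\ref{eq:record}), a \emph{record}. The set of all records does not depend on
$(r,c)$.

\emph{Step 2: the column signals.}
Sesquilinearity gives
\begin{equation}\label{eq:id}
H(x,y)=H(x_a,y_a)+H(\tilde x_a,y)+H(x,\tilde y_a)-H(\tilde x_a,\tilde y_a).
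\end{equation}
For $0\le a<J$, let $\mathcal W_a$ be the set of differences
$H(\tilde x_a,\tilde y_a)-H(\tilde x_a^\circ,\tilde y_a^\circ)$ between two records
with $(x_a,y_a)=(x_a^\circ,y_a^\circ)$. For two such records, (\ref{eq:frob}) and
(\ref{eq:record}) show that
\[
\|H(x,y)-H(x^\circ,y^\circ)\|_F
\le\|H(x-x^\circ,y)\|_F+\|H(x^\circ,y-y^\circ)\|_F\le4\epsilon_a.
\]
Each of the two middle terms on the right of (\ref{eq:id}) has Frobenius norm at
most $\epsilon_a$. Subtracting the two instances of (\ref{eq:id}) therefore gives
$d_F(\mathcal W_a)\le8\epsilon_a$. Also $d_2(\mathcal W_a)\le2\nu/m_a$ by
(\ref{eq:record}).

For $a\le l\le J$,
\[
H(\tilde x_a,\tilde y_a)-H(x_l-x_a,y_l-y_a)
=H(\tilde x_l,\tilde y_a)+H(\tilde x_a,\tilde y_l)-H(\tilde x_l,\tilde y_l).
\]
The right side has norm at most $3\nu/\sqrt{m_am_l}$ and vanishes for $l=J$.
Classify pairs of records by their approximants at levels $a$ and $l$. This covers
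$\mathcal W_a$ by at most $\exp(Cm_lL)$ sets of diameter at most
$12\nu/\sqrt{m_am_l}$, which are single points when $l=J$. By (\ref{eq:dudley}),
\[
\gamma_2(\mathcal W_a)\le CL\,\frac\nu{m_a}\sqrt{m_aL}\le C\epsilon_a.
\]
Apply Theorem~\ref{th:kmr} with $q=L^3$. With probability at least
$1-2Je^{-L^3}$ over $c$,
\begin{equation}\label{eq:Wc}
\|Wc\|_2\le C\epsilon_a\qquad\text{for all }W\in\mathcal W_a,\ 0\le a<J.
\end{equation}

\emph{Step 3: the row signals.}
Fix $c$ satisfying (G2) and (\ref{eq:Wc}). For $1\le a<J$, the vectors $x_a$ and
$y_a$ are averages of $m_a$ independent atoms. Taking expectations over the
sampling and using (\ref{eq:atom}) and Lemma~\ref{lem:cross}, we obtain
\[
\E\|H(\tilde x_a,y)c\|_2^2+\E\|H(x,\tilde y_a)c\|_2^2
\le\frac{72\rho\kappa^2}{m_a}=72L^{-5}\epsilon_a^2.
\]
So, with probability at least $1-72JL^{-5}\ge3/4$,
\begin{equation}\label{eq:crossc}
\|H(\tilde x_a,y)c\|_2\le\epsilon_a,\qquad\|H(x,\tilde y_a)c\|_2\le\epsilon_a
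\qquad(1\le a<J).
\end{equation}
By Step 1, every admissible pair has a record that satisfies (\ref{eq:crossc}).
Choose one for each pair. The choice may depend on $c$, since (\ref{eq:Wc}) holds
for all records.

Let $\mathcal H$ be the set of row vectors $(H(x,y)c)^\top$ over admissible pairs.
It contains zero and has at most $\exp(Cm_JL)$ elements. Every difference
$H(x,y)-H(x^\circ,y^\circ)$ lies in $\mathcal W_0$, so $\mathcal H$ has diameter at
most $C\epsilon_0$. If two chosen records agree at a level $1\le a<J$, then
(\ref{eq:id}), (\ref{eq:Wc}) and (\ref{eq:crossc}) show that the corresponding
points of $\mathcal H$ are within $C\epsilon_a$ of each other. By
(\ref{eq:dudley}),
\[
\gamma_2(\mathcal H)\le CL\,\epsilon_0\sqrt{mL}=C\kappa\alpha.
\]
The set $\mathcal H$ does not depend on $r$, and its radius is at most
$C\kappa\alpha L^{-3/2}$. Theorem~\ref{th:kmr}, applied to these one-row matrices
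with $q=L^3$, gives $\sup|r^\top H(x,y)c|\le C\kappa\alpha$ with probability at
least $1-2e^{-L^3}$ over $r$. Adding the failure probabilities proves the lemma.
\end{IEEEproof}

\subsection{Completion of the proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $(r',c')$ be random again, and put $D=\mom{\delta_S}$. Both $Z'$ and
$\delta_S$ are always at most $N$. By Lemma~\ref{lem:chain},
$Z'\le C\alpha(1+\delta_S')^{1/2}$ outside an event of probability at most
$3e^{-3L^2}$. That event contributes at most $1/N\le\alpha$ to $\mom{Z'}$. By
(\ref{eq:dec}) and its mirror image,
\[
\mom{Z+Z_{\rm m}}\le C\alpha(1+D)^{1/2}.
\]
Taking moments in (\ref{eq:split}), and treating $\G^c$ in the same way, gives
$D\le1+C\alpha(1+D)^{1/2}$. Hence $D\le C$ and $\mom{Z+Z_{\rm m}}\le C\alpha$. By
Markov's inequality, $Z+Z_{\rm m}\le C\alpha$ with probability at least
$1-N^{-2}$. Now (\ref{eq:split}) gives $\delta_S\le1/K+C\alpha$ with probability
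at least $1-1/N$. It remains to choose $C_0\ge C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fixed}]
The hypothesis is $S\le\rho^2M$, so everything up to and including
Lemma~\ref{lem:cross} applies. Split the vector $S^{-1/2}\mathbf 1_\Lambda$ into
$w_1,\dots,w_4$ as above. This gives a deterministic partition of $\Lambda$, which
we use for every vector supported in $\Lambda$. By (\ref{eq:expand}), inequality
(\ref{eq:split}) holds with $\delta_\Lambda$ in place of $\delta_S$. Now $Z$ is the
larger of the norms of two submatrices of $\Delta$, each indexed by a fixed
regular pair $(E,F)$, and $Z_{\rm m}$ is defined likewise from the two mirror
pairs.

The corresponding submatrix of $\Phi'^*\Phi$ is $\sum_{k,t,u}r_{kt}(u)B_{ktu}$,
where
\[
B_{ktu}(i',i)=(H(e_i,e_{i'})c)_{kt}(u),\qquad i\in E,\ i'\in F.
\]
If $(r',c')\in\G$ and $c$ satisfies (G2), Lemma~\ref{lem:cross} gives
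\[
\Bigl\|\sum B_{ktu}^*B_{ktu}\Bigr\|\le24\rho,\qquad
\Bigl\|\sum B_{ktu}B_{ktu}^*\Bigr\|\le12\rho(1+\delta'_\Lambda).
\]
Apply the random-sign case of (\ref{eq:bern}) to $r$, and note that
$\sqrt{L\rho}\le\alpha$. The exceptional events again contribute at most $1/N$.
Decoupling as in (\ref{eq:dec}) gives
$\mom{Z+Z_{\rm m}}\le C\alpha(1+\mom{\delta_\Lambda})^{1/2}$. The rest of the
preceding proof applies with $D=\mom{\delta_\Lambda}$.
\end{IEEEproof}

\end{document}
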